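# Weight Splitting with Minimal Cores of Maximum Weight Needs Exponentially Many SAT Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** The WPM1 algorithm of Ansótegui, Bonet and Levy splits the clauses of each unsatisfiable core at their minimum weight. PMRES and OLL use the same rule. A formula of total weight $W$ is solved after at most $W$ cores, and the usual remedies against long runs are to minimize the cores and to prefer heavy ones. We show that the ideal form of these remedies does not improve the exponent. For every $\varepsilon>0$ we construct formulas with $O_\varepsilon(\log W)$ soft clauses and $O_\varepsilon(\log^2W)$ hard clauses on which *every* run of WPM1, PMRES or OLL that always takes a minimal core of maximum weight makes $\Omega_\varepsilon(W^{1-\varepsilon})$ SAT calls. This remains true with hardening, even if the optimum is known in advance.

## 1 Introduction

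Many optimization problems are solved by encoding them in Weighted Partial MaxSAT and calling a SAT solver repeatedly. The cost of this approach depends on how hard the calls are and on how many are made. Without weights, the algorithm of Fu and Malik [9] extracts at most one core per soft clause. With weights, the corresponding bound is the total weight $W$, which can be exponential in the size of the input.

Our starting point is the WPM1 algorithm of Ansótegui, Bonet and Levy [4]; see also Manquinho, Marques-Silva and Planes [13]. Instead of expanding a clause of weight $w$ into $w$ copies, it takes the minimum weight $w_{min}$ of a core and relaxes $w_{min}$ copies of the core at once. Later algorithms, such as PMRES [15] and OLL [2,14], relax cores differently but keep this *weight splitting*. We ask how many calls it is guaranteed to save.

Badly chosen cores are known to be costly. Heras, Morgado and Marques-Silva [10] give the possibly exponential number of iterations as a reason to use binary search. The closest earlier result is an example of Ansótegui, Bonet, Gabàs and Levy [3], where WPM1 takes about $W$ iterations because an irrelevant clause of weight 1 enters every core. That example disappears if cores are minimized. It also disappears under *stratification*, proposed in [3], which gives the heaviest clauses to the SAT solver first.

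Together, exact stratification and exact minimization produce what we call a *greedy* core: a minimal core whose $w_{min}$ is as large as possible. There is reason to hope that greedy cores give polynomially many calls. The analogous rule for maximum flow, augmenting along a widest path, needs only polynomially many augmentations for integer capacities [7].

We show that this hope fails. We prove:

1. For every $\varepsilon>0$, a lower bound of $\Omega_\varepsilon(W^{1-\varepsilon})$ calls for every sequence of greedy cores, on formulas with $O_\varepsilon(\log W)$ soft clauses. It applies to WPM1 and to a class of relaxations that includes PMRES and OLL (Theorem 1).
2. The same bound when soft clauses may also be hardened using the exact optimum (Theorem 2).

For contrast, a standard scaling argument shows that $O(m\log W)$ cores of maximum weight suffice if the $m$ soft clauses are first split into binary digits (Theorem 3). So the lower bound comes from the arithmetic of weight splitting.

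We know of no earlier published superpolynomial lower bound on the number of greedy cores for any of these algorithms. The analyses in [11,12,16] concern the correctness and structure of the reformulations, and [6] studies how preprocessing changes the number of calls. The exponentially harder core sequences of [1] concern the difficulty of the calls. The infinite run in [17] is for a variant of OLL that recomputes the weights by linear programming.

We borrow one idea from network flows. Residual weights that follow a linear recurrence go back to the non-terminating example of Ford and Fulkerson [8]; see also [5]. Here the residual weights must also appear in exponentially many copies, whichever greedy cores are chosen.

## 2 Preliminaries

A *formula* consists of a satisfiable set of hard clauses and a set of soft clauses with positive integer weights. Copies of a soft clause are distinct objects. A *model* is an assignment that satisfies the hard clauses, and its *cost* is the weight of the soft clauses that it falsifies. For the input formula, $\mathit{opt}$ is the minimum cost and $W$ is the total weight of the soft clauses.

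A *core* is a set of soft clauses such that every model falsifies one of them. It is *minimal* if no proper subset is a core. Its *weight* is the minimum weight of its clauses. A core is *greedy* if it is minimal and no core has larger weight.

Exact stratification passes to the SAT solver the soft clauses whose weight is at least a threshold. It lowers the threshold to the next existing weight only after a satisfiable answer. If the returned cores are minimized, they are greedy.

## 3 A Generic Weighted Partial MaxSAT Algorithm

The algorithms that we study follow Fig. 1. We call an iteration a *step*, and $w_{min}$ the weight of the step. A run is *greedy* if all its cores are greedy.

```
cost := 0
while the formula has a core do
    K := a core                                    Call to the SAT solver
    w_min := the weight of K
    subtract w_min from the weight of each clause of K
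    delete the soft clauses of weight 0
    add a relaxation of K, giving weight w_min to its soft clauses
    cost := cost + w_min
return cost
```

**Fig. 1.** Core-guided search with weight splitting

A relaxation forgives one falsified clause of the core. The next definition, in the spirit of the abstract treatments in [11,12], lists what we need.

**Definition 1.** *A* relaxation *of a core $K$ consists of new hard clauses, a set $O$ of new soft clauses, and for each $H\subseteq K$ a nonempty family $\rho(H)$ of subsets of $O$, such that:*

- **(R1)** *Every member of $\rho(H)$ has $\max(|H|-1,0)$ elements.*
- **(R2)** *If $H\subseteq H'$, then every member of $\rho(H')$ contains a member of $\rho(H)$, and every member of $\rho(H)$ is contained in a member of $\rho(H')$.*
- **(R3)** *Suppose that a model falsifies exactly the subset $H$ of $K$. Among the subsets of $O$ falsified by its extensions to models of the new formula, the minimal ones are exactly the members of $\rho(H)$.*

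*The relaxation is* deterministic *if every $\rho(H)$ has a single member.*

Let $K=\{C_1,\dots,C_r\}$. The three standard relaxations satisfy the definition.

- **WPM1** adds the soft clauses $C_i\vee b_i$ and the hard constraint $\sum_i b_i=1$. A member of $\rho(H)$ consists of the copies of all clauses of $H$ but one.
- **PMRES** adds soft clauses expressing $C_i\vee(C_{i+1}\wedge\dots\wedge C_r)$ for $i<r$. It is deterministic: the $i$th is falsified when $C_i$ is in $H$ and is not its last element.
- **OLL** adds soft clauses expressing "at most $i$ clauses of $K$ are falsified" for $1\le i<r$. It is deterministic: the first $|H|-1$ are falsified.

OLL is often implemented by withholding each bound until the previous one first occurs in a core, and then adding it with its full weight. This only restricts the choice among greedy cores, since a withheld bound is implied by a present one of the same weight.

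Until the end of the proof of Theorem 2, a run either uses WPM1 in all steps or uses deterministic relaxations in all steps. We analyze it by following sets of falsified clauses.

**Definition 2.** *Let $P$ be any set of input soft clauses. Initially, the only* state *of $P$ is $P$. A step with core $K$ replaces each state $S$ by its* successors *$S^-\cup J$ for $J\in\rho(S\cap K)$, where $S^-$ is $S$ without the deleted clauses. The union of the current states of $P$ is its* support, $\mathrm{supp}(P)$.

A clause leaves a state only when it is deleted. With deterministic relaxations, every set has exactly one state.

**Lemma 1.** *The following hold at every moment.*

*(a) If $P\subseteq P'$, then every state of $P'$ contains a state of $P$, and $\mathrm{supp}(P)\subseteq \mathrm{supp}(P')$.*

*(b) In WPM1, disjoint sets have disjoint supports.*

*(c) Let $\mathcal P$ be a family of sets, each of which is the set of soft clauses falsified by some input model. Suppose that every input model falsifies all the clauses of some member of $\mathcal P$. Then a set is a core if and only if it meets every state of every member of $\mathcal P$.*

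*Proof.* We use induction on the steps. For (a), by (R2), every state of $P'$ contains a state of $P$, and every state of $P$ is contained in a state of $P'$. For (b), a state receives only copies of its own clauses.

For (c), we maintain two facts about the states of the members of $\mathcal P$. The falsified set of every model contains a state, and every state contains the falsified set of a model. Both are preserved by (R2) and (R3), and together they give the claim. ∎

The *$\theta$-capacity* of a state is the sum of $\lfloor w/\theta\rfloor$ over the weights $w$ of its clauses. Its *$\theta$-remainders* are the multiset of nonzero values $w\bmod\theta$.

**Lemma 2.** *Consider a step of weight $\theta$ and a state $S$. If the core misses $S$, then $S$ and its weights do not change. Otherwise, in every successor of $S$:*

- *the total weight is smaller by $\theta$;*
- *the $\theta$-capacity is smaller by one, and the $\theta$-remainders are the same;*
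- *for each $\tau\le\theta$, the number of clauses of weight at least $\tau$ is smaller by at most one.*

*Proof.* If the core meets $S$ in $h\ge1$ clauses, then these lose weight $\theta$ each, and $h-1$ clauses of weight $\theta$ are added. If $h=0$, nothing is added. ∎

In particular, $\mathit{cost}\le \mathit{opt}$ at all times, and every run has at most $W$ steps.

## 4 A Hard Weighted Partial MaxSAT Formula

We first describe the idea. A greedy run will pass through phases $1,\dots,L$. Phase $\ell$ consists of $\Theta(\gamma^\ell)$ steps of weight $\theta_\ell$, where $\gamma>1$ and $\theta_\ell=\theta_{\ell+1}+\theta_{\ell+s}$. If a clause created in phase $\ell$ is used in phase $\ell+1$, it keeps the weight $\theta_{\ell+s}$. It then stays out of greedy cores until phase $\ell+s$.

For each $t$, a set $X_t$ of soft clauses, called a *reserve*, is ground down in this way into many clauses of weight at most $\theta_t$. The reserve has two uses. In phase $t$, it prevents any core from weighing more than $\theta_t$. In phase $t-1$, it is too light to appear in greedy cores, so a model that falsifies $X_t$ and a few heavy clauses forces one of those heavy clauses into the core. Such models force the grinding of later reserves.

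**Parameters.** Fix $0<\varepsilon\le1/2$. For an even integer $s$, let $\beta>1$ satisfy $\beta^{-1}+\beta^{-s}=1$, and put
$$\eta=\beta^{-s}=1-\beta^{-1},\qquad \gamma=\beta^{1-\varepsilon}.$$
Since $\eta=(1-\eta)^s$, we have $\eta\to0$ as $s\to\infty$. Fix $s\ge 100$ so large that
$$\eta^{\varepsilon/2}<\varepsilon/120. \tag{1}$$
In particular, $\eta<1/100$ and $\eta^\varepsilon<1/12$. Bernoulli's inequality gives
$$a\eta\le 1-\beta^{-a}\le\eta\qquad(0\le a\le1). \tag{2}$$
Let
$$k=\lceil4s^2\gamma^s\rceil,\qquad Q=(k-1)^s,\qquad N_b=Q\lceil\gamma^b\rceil .$$

The growing parameter is an integer $L\ge s$. Put $D=\beta^{L+2s}$. Define $\theta_\ell=\lceil D\beta^{-\ell}\rceil$ for $L+s<\ell\le L+2s$, and
$$\theta_\ell=\theta_{\ell+1}+\theta_{\ell+s}\qquad(1\le\ell\le L+s).$$
Then $\theta_1>\dots>\theta_{L+s+1}$. Since $\beta^{-\ell}$ satisfies the same recurrence,
$$D\beta^{-\ell}\le\theta_\ell\le2D\beta^{-\ell}. \tag{3}$$

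**Soft clauses.** We build a forest. Its internal vertices are called *nodes*, and each node $v$ has a level $\mathrm{lev}(v)$ and an integer multiplicity $n_v$. The other vertices are the soft clauses.

1. For all $t,b$ with $s<t\le L+1$ and $t-s<b\le t-2$, take a complete $k$-ary tree $T_{t,b}$. Its root has level $b-1$, and levels decrease by one towards the nodes of level $t-s$. A node $v$ of this tree has $n_v=N_b/(k-1)^{b-\mathrm{lev}(v)}$. The $k$ children of a node $v$ of level $t-s$ are soft clauses of weight $n_v\theta_{t-s}$, called *leaves*.
2. For $1\le b\le L$, add a node of level $b$ and multiplicity $N_b$, called a *sink*. Its children are the roots of the trees $T_{t,b}$, if there are any.
3. Give every node $v$, including the sinks, one more child $f_v$. This is a soft clause of weight $n_v\theta_{\mathrm{lev}(v)}$, called a *filler*. Fillers do not count as leaves.
4. For $s<t\le L+1$, let $X_t$ be the set of leaves of all the trees $T_{t,b}$. For $1\le t\le s$, let $X_t$ consist of new isolated vertices: $\lceil Q\gamma^t/\eta\rceil$ soft clauses of weight $\theta_{t+i}$ for each $0\le i\le s/2$.

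If a node $u$ is a child of $v$, then $n_v=(k-1)n_u$. For a node $u$ of a tree $T_{t,b}$, let $\Lambda(u)$ be the set of leaves below $u$. For a leaf or filler $u$, let $\Lambda(u)=\{u\}$.

**Hard clauses.** A *witness of level $\ell$*, for $0\le\ell\le L$, is a set of soft clauses obtained as follows. Choose a child $u(v)$ of every node $v$ of level $\ell$, and form
$$A=X_{\ell+1}\cup\bigcup_v\Lambda(u(v)).$$
Then add the filler of every node of level less than $\ell$ that has no leaf of $A$ below it. The only witness of level 0 is $X_1$.

In the formula $\varphi_L$, each soft clause $c$ is a unit clause $\neg y_c$ on its own variable, and each witness $P$ has a variable $p_P$. The hard clauses are
$$\bigvee_Pp_P\qquad\text{and}\qquad\neg p_P\vee y_c\quad\text{for all }P\text{ and }c\in P.$$
Call a set of clauses a *transversal* if it meets every current state of every witness. By Lemma 1(c), the cores are exactly the transversals.

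Let $M_\ell$ be the sum of the multiplicities of the nodes of level $\ell$.

**Lemma 3.** *(a) $Q\gamma^\ell\le M_\ell\le3Q\gamma^\ell$ for $1\le \ell\le L$.*

*(b) The formula $\varphi_L$ has $\Theta_\varepsilon(L)$ soft clauses, $O_\varepsilon(L^2)$ hard clauses, and total weight $\Theta_\varepsilon(\beta^L)$.*

*(c) For every node $v$, every witness of level at least $\mathrm{lev}(v)$ contains $\Lambda(u)$ for some child $u$ of $v$.*

*Proof.* (a) The sink contributes $N_\ell$, which lies between $Q\gamma^\ell$ and $2Q\gamma^\ell$. At most $s^2$ trees have nodes of level $\ell$, and for them $b-\ell\le s$. Each contributes
$$\frac{N_b}{k}\Big(\frac k{k-1}\Big)^{b-\ell}\le\frac{2N_b}k\le\frac{4Q\gamma^{\ell+s}}k\le \frac{Q\gamma^\ell}{s^2}.$$

(b) Each level has at least one and at most $O_\varepsilon(1)$ nodes, and hence $O_\varepsilon(1)$ witnesses. A leaf or filler whose parent has level $\ell$ weighs at most $M_\ell\theta_\ell\le6QD\beta^{-\varepsilon\ell}$. The first $s$ reserves weigh $\Theta_\varepsilon(D)$ in total. Summing over the levels gives the claim.

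(c) Let the witness have level $\ell$. The claim is immediate if $\mathrm{lev}(v)=\ell$ or if the witness contains $f_v$. Otherwise $\mathrm{lev}(v)<\ell$, and a leaf of $A$ lies below $v$.

If this leaf comes from a set $\Lambda(u(v'))$, then $v$ is $u(v')$ or lies below it, so $\Lambda(v)\subseteq A$. If it comes from $X_{\ell+1}$, then $v$ is a node or the sink of a tree all of whose leaves are in $A$. In both cases $v$ has a child as required. ∎

## 5 A Lower Bound on the Number of SAT Calls

We first define the intended behavior of a run on $\varphi_L$ and derive its consequences. Then we show that a greedy run cannot depart from it.

*Phase 1* consists of the first $M_1$ steps, *phase 2* of the next $M_2$ steps, and so on up to phase $L$. The moments of a phase include its start and its end. In phase $\ell$, a clause is *heavy* if it weighs at least $\theta_\ell$, and *light* otherwise.

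**Definition 3.** *An initial segment of a run is* regular *if each step of each phase $\ell$ has weight $\theta_\ell$ and is assigned to a node $v$ of level $\ell$, no node $v$ gets more than $n_v$ steps, and the core $K$ of the step satisfies:*

- **(A)** *$K$ meets every state of $\Lambda(u)$, for every child $u$ of $v$.*
- **(B)** *$K$ is contained in the union of the supports of $X_1,\dots,X_\ell$ and of these sets $\Lambda(u)$.*
- **(C)** *In the deterministic case, $K$ has at most one clause in each of these supports.*

Lemmas 4 to 8 refer to moments of a regular segment. The first says that different parts of the forest do not interfere, although they share cores with the old reserves.

Let $Y_\ell$ be the set of input soft clauses outside $X_1\cup\dots\cup X_\ell$. If $u$ is a child of a node of level $\ell$, then $\Lambda(u)\subseteq Y_\ell$. Let $G_\ell$ be the forest without the nodes of level greater than $\ell$. A clause *belongs* to a component of $G_\ell$ if it is a vertex of the component or was created in a step assigned to one of its nodes.

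**Lemma 4.** *The following hold throughout phase $\ell$.*

*(a) The supports of $X_1,\dots,X_\ell,Y_\ell$ are pairwise disjoint.*

*(b) Let $P\subseteq Y_\ell$. For each component $Z$ of $G_\ell$, the states of $P\cap Z$ consist of clauses that belong to $Z$, and the cores of steps assigned outside $Z$ miss them. The states of $P$ are exactly the unions of one state of $P\cap Z$ for each $Z$.*

*Proof.* We prove both parts by induction on time. They hold initially.

Consider a step assigned to a node of a component $Z_0$. By (B) and the induction hypothesis, every clause of its core that lies in $\mathrm{supp}(Y_\ell)$ belongs to $Z_0$. So the step reads and changes only the $Z_0$-part of a state of $P$, and (b) is preserved. Part (b) also survives the change from $\ell$ to $\ell+1$, because $Y_{\ell+1}\subseteq Y_\ell$ and components only merge.

For WPM1, part (a) is Lemma 1(b). In the deterministic case, (C) and (R1) show that $X_1,\dots,X_\ell$ receive no new clauses in phase $\ell$. Hence the steps preserve (a).

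It remains to check (a) in the deterministic case when $\ell$ changes to $\ell+1$. Both $X=X_{\ell+1}$ and $Y=Y_{\ell+1}$ are subsets of $Y_\ell$, and they share no input clause. So it suffices to show that no earlier step gave new clauses to both. Consider a step assigned to a node $v$. By (B) and (a), its core meets the states of $X$ and $Y$ only inside the supports of the sets $\Lambda(u)$, for children $u$ of $v$.

- Suppose that $v$ lies in a tree $T_{\ell+1,b}$. These supports contain only $f_v$, leaves in $X$, and clauses created at nodes of this tree. By induction over the steps assigned to the tree, the state of $Y$ meets the core in at most $f_v$, and so receives nothing.
- Otherwise, the intersection of $X$ with the component of $v$ in $G_{\mathrm{lev}(v)}$ is either empty or, when $v$ is a sink, one set $\Lambda(u)$. By (b) and (C), the state of $X$ meets the core in at most one clause, and so receives nothing. ∎

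The next lemma describes how a tree is ground down. Define the *residue* of a tree node $x$ to be a collection of $(k-1)n_x$ clauses of weight $\theta_{\mathrm{lev}(x)+s}$. In $T_{t,b}$ these weights are at most $\theta_t$, so they are light in all phases before $t$.

**Lemma 5.** *Let $v$ be a node of level $\ell$.*

*(a) For every child $u$ of $v$, at any moment of phase $\ell$ at which $j$ steps have been assigned to $v$, every state of $\Lambda(u)$ has $\theta_\ell$-capacity $n_v-j$.*

*(b) If $v$ is a tree node, then at the end of phase $\ell$ every state of $\Lambda(v)$ consists of $(k-1)n_v$ clauses of weight $\theta_\ell$ and the residues of all nodes strictly below $v$.*

*(c) At the end of phase $\ell$, the only state of $\{f_v\}$ is empty. If $v$ is a sink and $u$ is the root of $T_{t,\ell}$, then every state of $\Lambda(u)$ consists of the residues of all nodes of that tree.*

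*Proof.* We use induction on $\ell$.

(a) If $u$ is a leaf or filler, then by Lemma 4 it is untouched before phase $\ell$, and it weighs $n_v\theta_\ell$. If $u$ is a node, apply (b) to $u$. Each state of $\Lambda(u)$ starts the phase with light residues and $(k-1)n_u=n_v$ clauses of weight
$$\theta_{\ell-1}=\theta_\ell+\theta_{\ell-1+s}<2\theta_\ell .$$
In both cases the capacity starts at $n_v$. The $\theta_\ell$-remainders are the weights of the residues of all nodes at or below $u$.

By (A) and Lemma 2, each step assigned to $v$ lowers the capacity by one and preserves the remainders. By Lemma 4, the other steps have no effect.

(c) At the end of the phase the capacity is zero, so only the remainders are left.

(b) By Lemma 4, a state of $\Lambda(v)$ starts the phase as a disjoint union of states of $k$ sets $\Lambda(u)$. Its capacity is therefore $kn_v$. By (A) and Lemma 1(a), each of the $n_v$ cores assigned to $v$ meets every state of $\Lambda(v)$. The other cores of the phase miss them. So the final capacity is $(k-1)n_v$, and the remainders are unchanged.

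Consider a clause of a final state that already existed when the phase started. It was then in a state of some $\Lambda(u)$, and it still is, because it has not been deleted. That state now has capacity zero, so the clause is light. Thus all heavy clauses of the final state were created in this phase, and they weigh exactly $\theta_\ell$. The capacity gives their number, and the remainders give the light clauses. ∎

**Lemma 6.** *Let $1\le t\le L+1$. Throughout phase $t-1$, or initially if $t=1$, every state of $X_t$ has only clauses of weight at most $\theta_t$. For each $0\le i\le s/2$, it has at least $Q\gamma^t/(2\eta)$ clauses of weight $\theta_{t+i}$.*

*Proof.* For $t\le s$, the reserve is untouched by Lemma 4.

Let $t>s$. The trees $T_{t,b}$ have different sinks. No step is assigned to the component of $T_{t,b}$ after phase $b$, and $b\le t-2$. By Lemmas 4 and 5(c), every state of $X_t$ consists of the residues of all nodes of these trees.

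If $b>t-s+i$, then the nodes of level $t-s+i$ in $T_{t,b}$ contribute at least $N_b$ clauses of weight $\theta_{t+i}$. By (2), the number of such clauses is at least
$$\sum_{b=t-s/2+1}^{t-2}Q\gamma^b=Q\gamma^t\,\frac{\gamma^{-2}-\gamma^{-s/2}}{1-\gamma^{-1}}\ge Q\gamma^t\,\frac{(1-\eta)^2-\eta^{1/4}}{\eta}\ge\frac{Q\gamma^t}{2\eta}.\qquad ∎$$

From phase $t$ on, we have no control over which clauses of the reserve $X_t$ enter the cores. The next lemma shows that no choice exhausts it.

**Lemma 7.** *At any moment of phase $\ell$ before its end, every state of every $X_t$ with $t\le\ell$ contains a heavy clause.*

*Proof.* In this proof, heavy always means of weight at least $\theta_\ell$. Suppose that a state of $X_t$ has no heavy clause. Trace it back through predecessors to a state $S_0$ at the start of phase $t$. Put $j=\ell-t$ and $\Gamma=M_t+\dots+M_\ell$.

Fewer than $\Gamma$ steps have passed since $S_0$. By Lemma 2, each lowers the number of heavy clauses by at most one. Hence every state in this sequence has fewer than $\Gamma$ heavy clauses.

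*Case $j\le s$.* By Lemma 6, the state $S_0$ has at least $(j+1)Q\gamma^t/(4\eta)$ heavy clauses. On the other hand,
$$\Gamma\le3(j+1)Q\gamma^{t+s}=3\eta^{\varepsilon}(j+1)Q\gamma^t/\eta .$$
This contradicts $\eta^\varepsilon<1/12$.

*Case $j>s$.* Put $E=QD\beta^{-\varepsilon t}$. By Lemma 6 and (3), the heavy clauses of $S_0$ weigh at least
$$\frac{Q\gamma^t}{2\eta}\sum_{i=0}^{s/2}D\beta^{-t-i}\ge\frac{E(1-\sqrt\eta)}{2\eta^2}\ge\frac E{4\eta^2}.$$
All this weight leaves the heavy clauses, and it can do so in two ways.

First, each step removes at most its own weight from the state. By Lemma 3(a), (2) and (3), this accounts for at most
$$\sum_{h=t}^{\ell}M_h\theta_h\le\frac{6E}{1-\beta^{-\varepsilon}}\le\frac{6E}{\varepsilon\eta}.$$

Second, a heavy clause may drop to a positive weight below $\theta_\ell$. A clause that is created and used in the same phase is deleted. So a clause that drops during a phase was a heavy clause of the state at the start of that phase, and there are fewer than $\Gamma$ of those. Since $\Gamma\le3Q\gamma^\ell/(1-\gamma^{-1})\le6Q\gamma^\ell/\eta$, this accounts for at most
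$$(j+1)\Gamma\theta_\ell\le\frac{12E}{\eta}(j+1)q^{2j},\qquad\text{where }q=\beta^{-\varepsilon/2}.$$
We have $(j+1)q^j\le1/(1-q)\le2/(\varepsilon\eta)$ and $q^j\le q^s=\eta^{\varepsilon/2}$. Therefore
$$\frac E{4\eta^2}\le\frac{6E}{\varepsilon\eta}+\frac{24E\eta^{\varepsilon/2}}{\varepsilon\eta^2}\le\frac{30E\eta^{\varepsilon/2}}{\varepsilon\eta^2},$$
which contradicts (1). ∎

We can now describe the cores that consist of heavy clauses.

**Lemma 8.** *The following hold throughout phase $\ell$.*

*(a) Every transversal meets all states of $X_1,\dots,X_\ell$.*

*(b) A set of heavy clauses that meets all these states is a transversal if and only if it satisfies (A) for some node $v$ of level $\ell$.*

*Proof.* We first show that old fillers can be ignored. Let $P$ be a witness of level at least $h$, so that $P\subseteq Y_h$. We claim that, from the end of phase $h$ on, $P$ has the same states as $P$ without the fillers of nodes of level at most $h$.

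By induction on $h$, we may remove the fillers of the lower levels. If $f_v\in P$ and $\mathrm{lev}(v)=h$, then $P$ has no leaf below $v$. So the remaining set meets the component of $v$ in $G_h$ exactly in $\{f_v\}$. By Lemmas 4 and 5(c), this part contributes nothing at the end of phase $h$. Two sets with the same states keep the same states, which proves the claim.

(a) Take the witness of level $t-1$ that chooses the filler at every node of that level. By the claim, it has the same states as $X_t$ from phase $t$ on.

(b) Suppose that the set satisfies (A) for $v$. A witness of level less than $\ell$ contains one of $X_1,\dots,X_\ell$. By Lemma 3(c), every other witness contains $\Lambda(u)$ for a child $u$ of $v$. By Lemma 1(a), the set is a transversal.

Conversely, suppose that every node $v$ of level $\ell$ has a child $u(v)$ such that the set misses some state $S_v$ of $\Lambda(u(v))$. Take the witness of level $\ell$ with these choices. By the claim and Lemma 4, one of its states is the union of the $S_v$ and a state of $X_{\ell+1}$. By Lemma 6, the latter has only light clauses. So the set misses this union and is not a transversal. ∎

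**Theorem 1.** *Fix $0<\varepsilon\le1/2$. The formula $\varphi_L$ has $m=\Theta_\varepsilon(\log W)$ soft clauses and $O_\varepsilon(\log^2W)$ hard clauses. Every greedy run on $\varphi_L$ that uses WPM1, or uses deterministic relaxations such as PMRES and OLL, has at least*
$$\gamma^L=\Omega_\varepsilon(W^{1-\varepsilon})=2^{\Omega_\varepsilon(m)}$$
*steps.*

*Proof.* We show by induction that the first $M_1+\dots+M_L$ steps exist and form a regular segment. Suppose that the run is regular so far and that the next step would belong to phase $\ell$.

Some node $v$ of level $\ell$ has had fewer than $n_v$ steps. By Lemmas 5(a), 7 and 8(b), the set of all heavy clauses is a core. So the run continues, with a core $K$ of weight at least $\theta_\ell$.

The states of $X_\ell$ have only clauses of weight at most $\theta_\ell$. This holds at the start of the phase by Lemma 6, and the clauses created since then weigh $\theta_\ell$. By Lemma 8(a), $K$ meets these states. Hence its weight is exactly $\theta_\ell$.

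By Lemma 8(b), $K$ satisfies (A) for some node $v$ of level $\ell$. By Lemma 5(a), this node has had fewer than $n_v$ steps. We assign the step to it. The part of $K$ inside the supports listed in (B) is still a core by Lemma 8(b), so minimality gives (B).

In the deterministic case, each of these supports is a single state, and they are pairwise disjoint. For pairs that involve a reserve, this is Lemma 4(a). The states of the sets $\Lambda(u)$ were disjoint at the start of the phase by Lemma 4(b), and by (C) they have received no clauses since. Keeping one clause of $K$ from each of these states gives a core, so minimality gives (C).

The run therefore has at least $M_L\ge\gamma^L=\beta^{(1-\varepsilon)L}$ steps. Lemma 3(b) gives the remaining claims. ∎

## 6 Two Variants of the Algorithm

Stratification is often combined with *hardening* [3]. A soft clause is made hard when its weight exceeds the difference between an upper bound and the current cost. We allow the strongest such rule: before any step, the algorithm may harden any soft clauses of weight at least $\mathit{opt}-\mathit{cost}$.

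**Theorem 2.** *With hardening, every greedy run on $\varphi_L$ that uses WPM1 or deterministic relaxations still has at least $\gamma^{L-1}=\Omega_\varepsilon(W^{1-\varepsilon})$ steps.*

*Proof.* Let $F$ be the set of clauses hardened so far. We keep them in the states, with their weights frozen. The two facts in the proof of Lemma 1(c) now hold for the states disjoint from $F$, since both hardening and steps preserve them. Hence a set $K$ of soft clauses is a core if and only if $K\cup F$ is a transversal. Lemmas 4 to 8 concern only states and regular segments, so they still apply.

By the proof of Theorem 1, a greedy run without hardening reaches the cost $\sum_{h\le L}M_h\theta_h$. So $\mathit{opt}$ is at least this sum. Consider a regular segment with hardening that has $r\ge1$ steps left in a phase $\ell<L$. Since *cost* only increases, every clause of $F$ weighs at least
$$\mathit{opt}-\mathit{cost}\ge r\theta_\ell+M_{\ell+1}\theta_{\ell+1}\ge(r+1)\theta_\ell .$$
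Here we used $M_{\ell+1}\ge2$ and $\theta_\ell<2\theta_{\ell+1}$.

Thus the clauses of $F$ are heavy and lie in no state of $X_\ell$. They also lie in no state of $\Lambda(u)$ for a child $u$ of a node of level $\ell$, because these states have capacity at most $r$.

We now repeat the induction step of Theorem 1, applying Lemma 8 to $K\cup F$. The heavy soft clauses form a core, and every core meets the states of $X_\ell$. So a greedy core $K$ has weight $\theta_\ell$. The set $K\cup F$ satisfies (A) for some node, and therefore so does $K$. Minimality gives (B) and (C) as before. Hence the run is regular through phase $L-1$. ∎

The second variant changes only the way the input is written. Replace each soft clause of weight $w$ by one copy of weight $2^j$ for each binary digit $2^j$ of $w$. This preserves the cost of every model. The following bound is the capacity scaling argument of Edmonds and Karp [7] in our setting.

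**Theorem 3.** *Let a formula have $m$ soft clauses, all of weight less than $2^B$. After the binary replacement, every run of Fig. 1 that always takes a core of maximum weight has at most $2mB$ steps. The cores need not be minimal, and any relaxations may be used.*

*Proof.* Let $\tau_j$ be the first moment at which no core has weight at least $2^j$. Then $\tau_B$ is the start of the run and $\tau_0$ is its end. We show by downward induction on $j$ that there are at most $2m$ steps between $\tau_{j+1}$ and $\tau_j$, all of weight $2^j$.

At $\tau_{j+1}$, every soft clause either has a weight divisible by $2^{j+1}$ or is an untouched copy of weight at most $2^j$. The clauses of the first kind do not form a core. So some model falsifies only clauses of the second kind, and its cost is less than $m2^{j+1}$.

Extend this model at each step as in (R3). Every core contains a clause that it falsifies. Hence the steps weigh at most $2^j$, and the model continues to falsify only clauses of weight at most $2^j$. Until $\tau_j$, each step therefore weighs exactly $2^j$ and lowers the cost of the model by $2^j$. There are fewer than $2m$ such steps. ∎

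In summary, for greedy cores the exponent in the trivial bound of $W$ steps cannot be lowered, with or without hardening. The formulas themselves are easy. Their optimum is the least weight of $O_\varepsilon(\log W)$ listed witnesses, and after the binary replacement the same algorithms solve them in $O_\varepsilon(\log^2W)$ steps.

The constants in the construction are very large, so the result limits worst-case guarantees and does not predict behavior on benchmarks. It also does not cover runs that use non-minimal or lighter cores, or that merge equivalent soft clauses. We leave open whether some family of formulas needs superpolynomially many steps of Fig. 1 for every choice of cores.
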